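# Exact Light-Traffic Outage Exponent and Latency Tail of Minimal Delay Association in Poisson Fog Radio Access Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimal delay association was proposed by Yin, Peng, Yan and Hu to reduce delivery latency in fog radio access networks (F-RANs). This paper determines how far that policy can be improved in light traffic. Their two-tier Poisson network is considered without noise and with every base station transmitting. Mean latencies are computed from fading-averaged rates and the actual load of each base station. As the traffic $\rho$ per base station tends to zero, the least outage probability over all stationary association policies is $e^{-(\kappa+o(1))/\rho}$, where $\kappa$ is given by an entropy minimization that does not involve the caches. Minimal delay association attains this exponent whenever its deadline $\beta$ grows faster than both $1/\rho$ and the link latencies. For thresholds $T\le\beta$ with the same growth, its latency reaches $T$ with probability $\min\{1,(\beta/T)^{2/\alpha}e^{-\kappa/\rho}\}e^{o(1/\rho)}$, where $\alpha$ is the path loss exponent. Finally, for fixed path loss, powers and antenna number, the gain in $\kappa$ from radio head coordination saturates at order $(\ln(\lambda_R/\lambda_F))^{1/(\alpha-1)}$ when the density ratio $\lambda_R/\lambda_F$ of radio heads to fog access points is large.

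## I. Introduction

A cloud radio access network suppresses interference by coordinating remote radio heads (RRHs), but every content has to cross a fronthaul link. An F-RAN adds fog access points (F-APs), which deliver popular contents from local caches. A user therefore chooses among base stations (BSs) that differ in rate, congestion and link latency.

In [1], this choice is made by the minimal delay association policy, which is reported to have lower latency than association by maximal reference signal receiving power (RSRP). The latency formulas of [1] use network averages of rate and load. High reliability, however, depends on the rare places where BSs are missing. Users in such a void can spread their requests over many distant BSs, which in turn changes the choices of other users. It is thus unclear how reliable any policy can be, and whether individual delay minimization reaches that limit.

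### A. Related Work

The closest queueing model is that of [2], where it is observed that strongest-signal association leaves a positive fraction of Poisson cells unstable at any load. Delay outage and stability under fixed association rules are studied in [3], [4]. Optimal association in Poisson networks is characterized in [5] for users that do not interact, and the load-coupled case is left for future work there. Load-aware association and Wardrop equilibria with finitely many BSs are treated in [6], [7]. The latency converses of [8] concern finite F-RANs at high signal-to-noise ratio. That uncoordinated interference limits the spectral efficiency of cooperation is known from [9].

Describing rare service failures by entropy minimization follows Hirsch, Jahnel, Keeler and Patterson [10], who treat dense users around one BS with bounded path loss in a bounded window. Here the BSs are random, the path loss is singular, and all queues in the plane are coupled. Comparing an equilibrium with an optimum at a larger load is in the spirit of [11]. Linear programming duality, the tilting and covering arguments of large deviations [12], and the point selection device of blow-up analysis are standard tools.

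### B. Contributions

In the model of Section II, the following results are proved. To my knowledge, the optimal outage exponent over load-aware policies was not previously known, even for one tier.

- The optimal light-traffic outage exponent $\kappa$ over all stationary policies and cache placements is identified. Minimal delay association attains it, with the exact constant, for deadlines that grow faster than $1/\rho$ and the link latencies.
- The exponent of the latency tail of that policy is obtained at all thresholds $T\le\beta$ with this growth. If $\beta/T=e^{\gamma/\rho}$, the probability that latency reaches $T$ tends to zero for $\gamma<\alpha\kappa/2$ and to one for $\gamma>\alpha\kappa/2$.
- The dependence of $\kappa$ on feedback quality and tier densities is determined up to constant factors. The matching construction is an RRH void sprinkled with a fine lattice of F-AP clusters.

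Section II gives the model. Sections III and IV treat arbitrary policies and minimal delay association, respectively. Section V evaluates the bounds, and Section VI concludes.

## II. System Model

### A. Network Model

F-APs and RRHs form independent homogeneous Poisson point processes (PPPs) in the plane, with densities $\lambda_F\ge0$, $\lambda_R>0$ and powers $P_F,P_R$. Put $\lambda=\lambda_F+\lambda_R$, $q_t=\lambda_t/\lambda$ and $\omega=P_R/P_F$. Requests for $L$ bits arrive uniformly in space, at rate $\lambda_u\xi$ per unit area. With bandwidth $W$, the traffic per BS is
$$\rho=\frac{\lambda_u\xi L\ln2}{\lambda W},\qquad n=1/\rho .$$

Time is measured in units of $L\ln2/W$, and length is scaled so that the request rate per unit area is one. The BSs then form a PPP $\Phi$ on $\mathbb R^2\times\{F,R\}$ with intensity $nq$, where $q$ is Lebesgue measure times $(q_F,q_R)$. The path gain is $\ell(x,y)=|x-y|^{-\alpha}$ with $\alpha>2$.

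Open discs are written $B(x,r)$, and $\|\cdot\|$ is the essential supremum over user positions. Positive constants $c,C$ may change between lines. In the limit $\rho\to0$, the tier proportions and radio parameters are fixed.

### B. Cache Model

Content $j$ of a finite library is requested with probability $\pi_j$. Fetching it at BS $y$ adds a link latency $d_{y,j}\in[0,\Delta]$. In [1], this is zero for a cache hit, $D_{back}$ for a miss, and $D_{front}$ at an RRH. Here any values jointly stationary with $\Phi$ are allowed. Every cache size and stationary placement is thus covered, and $\Delta$ may depend on $\rho$.

### C. Access Model

A *policy* sends a fraction $a_{y,j}(x)\ge0$ of the requests for $j$ at $x$ to BS $y$, where $\sum_ya_{y,j}\le1$. The rest are rejected. The fractions are measurable and jointly stationary with the network, and may depend on all of it.

Let $a_y=\sum_j\pi_ja_{y,j}$, and let $R_y(x)$ be the ergodic rate defined below. The load and the congestion factor of $y$ are
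$$u_y=\int\frac{a_y(x)}{R_y(x)}\,dx,\qquad w_y=\frac1{1-u_y},$$
with $w_y=\infty$ if $u_y\ge1$. A request sent to $y$ has latency
$$w_y/R_y(x)+d_{y,j}.\tag{1}$$
This is the formula of [1, Lemma 4] with the actual load of $y$. Its first term is the exact mean sojourn time under processor sharing. Rejected requests have infinite latency.

Let $D$ be the latency of a typical request, whose position $X$ is uniform in $[0,1)^2$. For a deadline $\beta<\infty$, the successful delivery probability is $S=\mathbb P(D\le\beta)$, and $1-S$ is the outage probability.

A policy is a *minimal delay association with deadline $\beta$* if all $u_y<1$ and, for every $j$ and almost every $x$:

- requests go only to BSs that minimize (1), and only if the minimum is at most $\beta$;
- requests are rejected only if the minimum is at least $\beta$.

### D. Signal to Interference Ratio

As in the closed forms of [1], noise is neglected and every BS transmits. For an RRH user, limited feedback multiplies the signal by $\zeta\in[1/N_B,1]$ and the RRH interference by $\upsilon\in(0,1]$, where $N_B$ is the number of antennas. Thus
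$$R_y(x)=\mathbb E_h\ln\Big(1+\frac{h_y\ell(x,y)}{\sum_{z\ne y}G_{yz}h_z\ell(x,z)}\Big).$$
The gains $h_z$ are independent unit exponentials, and $G_{yz}$ depends only on the tiers:
$$G_{FF}=1,\quad G_{FR}=\omega,\quad G_{RF}=\frac1{\zeta\omega},\quad G_{RR}=\frac\upsilon\zeta .$$
Note that association uses fading-averaged rates, as is appropriate for contents that span many fading blocks. Selection by instantaneous fading, which underlies [1, Lemma 5], is not covered.

For a measure $\mu$ of BSs, define
$$I^\mu(x)=\int\ell(x,z)\,\mu(dz),\qquad J_y^\mu(x)=\int G_{yz}\ell(x,z)\,\mu(dz).$$
Appendix A shows that, for a constant $c_0>0$ and every $b>0$,
$$R_y(x)\ge\frac{\ell(x,y)}{J_y^\Phi(x)+2\ell(x,y)}\ge c_0\frac{\ell(x,y)}{I^\Phi(x)},\tag{2}$$
$$R_y(x)\le\frac{\ell(x,y)}{\big(\sum_{z\in\Phi}\min\{G_{yz}\ell(x,z),b\}-2b\big)_+}.\tag{3}$$
In particular, if $B(x,r)$ contains at least $m\ge3$ BSs, the choice $b=r^{-\alpha}\min G$ gives
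$$R_y(x)\le Cr^\alpha\ell(x,y)/m\quad\text{for all }y.\tag{4}$$

## III. Arbitrary Association Policies

### A. Successful Delivery Probability

A deployment profile $\mu=fq$ has entropy
$$H(\mu)=\int(f\ln f-f+1)\,dq,$$
and $H(\mu)=\infty$ if $\mu$ has no density. Young's inequality gives, for $k\ge0$,
$$\int k\,d\mu\le H(\mu)+\int(e^k-1)\,dq.\tag{5}$$
Hence a profile of finite entropy integrates $(1+|y|)^{-\alpha}$. It is also nonzero.

A *reward* for $\mu$ is a bounded function $\varphi\ge0$ on the plane, with $0<\int\varphi<\infty$, that vanishes where $I^\mu=\infty$. Define
$$V(\mu,\varphi)=\int\Big\|\varphi\,\frac{\ell(\cdot,y)}{J_y^\mu}\Big\|\,\mu(dy),\qquad V_\Phi(\varphi)=\sum_{y\in\Phi}\|\varphi R_y\|.$$
If serving a request at $x$ earns $\varphi(x)$, then $V_\Phi$ bounds what the BSs can earn per unit time, and $V$ is its continuum version. The outage exponent is the least entropy of a profile whose demand reaches this bound:
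$$\boxed{\ \kappa=\inf\Big\{H(\mu):\ \int\varphi\ge V(\mu,\varphi)\text{ for some reward }\varphi\Big\}.\ }\tag{6}$$

Two facts are used repeatedly. First, $\mu(B(x,r))\le r^\alpha I^\mu(x)$. Since $\alpha>2$, Lebesgue differentiation shows that $f=0$ almost everywhere on $\{I^\mu<\infty\}$. Therefore
$$|\{\varphi>0\}|\le H(\mu).\tag{7}$$
Second, dilating $f$ and $\varphi$ by a factor $s$ multiplies $H$ and $\int\varphi$ by $s^2$ and leaves $V$ unchanged. Therefore, for $\theta>0$,
$$\int\varphi\ge\theta V(\mu,\varphi)\ \Longrightarrow\ H(\mu)\ge\theta\kappa.\tag{8}$$

**Lemma 1.** For every $\varepsilon>0$ and all sufficiently small $\rho$, every policy and cache placement satisfy
$$1-S\ge\mathbb P(D=\infty)\ge e^{-(\kappa+\varepsilon)/\rho}.$$

*Proof.* See Appendix B. ∎

For comparison, the baseline of [1] has exponent zero.

**Lemma 2.** Under maximal RSRP association, $\rho\ln\mathbb P(D=\infty)\to0$. However, $\mathbb P(D\ge T)\to0$ if $\rho\to0$, $T\to\infty$ and $\Delta/T\to0$.

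*Proof.* Fix $\delta>0$ and a small $c>0$. With probability $e^{-(\pi\delta^2+o(1))n}$, the disc $B(0,\delta)$ contains exactly one BS, that BS lies in $B(0,c\delta)$, and $B(0,2\delta)$ contains at least $n\delta^2$ BSs. The lone BS serves the annulus $2c\delta\le|x|\le3c\delta$, where its rate is at most $C/(n\delta^2)$ by (4). Its load exceeds one for large $n$. Stationarity and $\delta\downarrow0$ give the first claim.

The cell containing the typical request is almost surely bounded, and $1/R_y$ is bounded on it. By scaling, the rate of the request and $u_y/\rho$ have laws independent of $\rho$. They are almost surely positive and finite, so (1) gives the second claim. ∎

### B. Outage Exponent

Write $I^\mu=I_F+I_R$ according to tier, and put $\sigma=\omega I_R/I_F$. Wherever $I^\mu$ is finite,
$$\int\frac{\ell(x,y)}{J_y^\mu(x)}\,\mu(dy)=\Sigma(\sigma):=\frac1{1+\sigma}+\frac{\zeta\sigma}{1+\upsilon\sigma},$$
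with $\Sigma(\infty)=\zeta/\upsilon$.

**Lemma 3.** There is a constant $c_\alpha>0$, depending only on $\alpha$, such that
$$\zeta\le\kappa\le\Sigma(\omega\lambda_R/\lambda_F)/c_\alpha.$$
One may take $c_4=16\ln2-11$. If $\lambda_F=0$, then $\kappa\ge\zeta/\upsilon$.

*Proof.* Moving the supremum outside the integral gives $V\ge\|\varphi\Sigma(\sigma)\|$, while $\int\varphi\le H\|\varphi\|$ by (7). Both lower bounds follow, since $\Sigma\ge\zeta$.

For the upper bound, let $\mu$ be $q$ restricted to $|y|>1$. Take $\varphi(x)=I^\mu(x)(1-|x|)^\alpha$ for $|x|<1$, and zero elsewhere. Then $H=\pi$ and $\sigma=\omega\lambda_R/\lambda_F$. Since $\sup_{|x|<1}(1-|x|)/|x-y|=1/|y|$, one has $V=\Sigma(\sigma)I^\mu(0)$. Now (8) gives the bound with $c_\alpha=\int\varphi/(\pi I^\mu(0))$.

For $\alpha=4$, polar integration gives $I^\mu(x)=\pi(1-|x|^2)^{-2}$, so
$$c_4=2\int_0^1\frac{s(1-s)^2}{(1+s)^2}\,ds=16\ln2-11.\qquad∎$$

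Without F-APs, $\kappa$ is thus of order $1/\upsilon$, which grows exponentially with the number of feedback bits. A very small proportion of F-APs already removes most of this gain.

**Lemma 4.** Let $\Lambda=1+\ln(1+\lambda_R/\lambda_F)$. There are $c,C>0$, depending only on $\alpha,\omega,N_B$, such that
$$c\min\Big\{\frac1\upsilon,\ \Lambda^{1/(\alpha-1)}\Big\}\le\kappa\le C\min\Big\{\frac1\upsilon,\ \Lambda^{1/(\alpha-1)}\Big\}.$$

*Proof.* See Appendix C. ∎

## IV. Minimal Delay Association Policy

### A. Successful Delivery Probability

Loads and choices determine each other, so existence has to be established first.

**Lemma 5.** A minimal delay association exists for every $\rho>0$ and $0<\beta<\infty$.

*Proof.* See Appendix A. ∎

Uniqueness is not needed, because the following results hold for every such association.

**Lemma 6.** Let $\rho\to0$, $\rho\beta\to\infty$ and $\Delta/\beta\to0$. Then minimal delay association satisfies
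$$\rho\ln(1-S)\to-\kappa.$$

*Proof.* The lower bound is Lemma 1. The upper bound is the case $T=\beta$ of Appendix D. ∎

Note that, in this regime, neither a controller that knows the entire network nor caches that hold the entire library can improve the exponent.

### B. Delivery Latency

A longer deadline does not change the outage exponent. It does change the latency of the requests that are served.

**Lemma 7.** Let $T\le\beta$, and suppose that
$$\rho\to0,\qquad\rho T\to\infty,\qquad\Delta/T\to0,\qquad\rho\ln(\beta/T)\to\gamma\in[0,\infty].$$
Then minimal delay association satisfies
$$\rho\ln\mathbb P(D\ge T)\to-\Big(\kappa-\frac{2\gamma}\alpha\Big)_+.$$
Moreover, $\mathbb P(D\ge T)\to1$ if $\gamma>\alpha\kappa/2$.

*Proof.* See Appendix D for the upper bound and Appendix E for the lower bounds. ∎

The mechanism is as follows. Users in an overloaded void accept latency up to $\beta$, so they congest distant BSs. Up to subexponential factors, this forces latency $\beta r^{-\alpha}$ at distance $r$, and the nearest such void lies at distance $e^{\kappa/(2\rho)}$.

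**Corollary 1.** Under the assumptions of Lemma 7 with $\gamma>\alpha\kappa/2$, the probability $\mathbb P(D\ge T)$:

- tends to one under minimal delay association with deadline $\beta$;
- tends to zero under maximal RSRP association;
- equals $e^{-(\kappa+o(1))/\rho}$, the optimal exponent, under minimal delay association with deadline $T$.

*Proof.* Combine Lemmas 1, 2 and 7. ∎

In the infinite network, the advantage of minimal delay association therefore depends on its rejection rule.

## V. Numerical Results

The bounds of Lemma 3 are evaluated at the parameters of [1, Table I], namely $\alpha=4$, $\omega=0.01$ and $5\le\lambda_R/\lambda_F\le40$. No simulation is involved. The values concern the limiting exponent rather than outage at a fixed load. Since $\Sigma(\sigma)\le\sigma+1/(1+\sigma)$, they hold for any amount of feedback.

| $\lambda_R/\lambda_F$ | 5 | 10 | 20 | 40 |
|---|---|---|---|---|
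| Upper bound on $\kappa$ | 11.1 | 11.2 | 11.5 | 12.4 |

For $N_B=2$ and $B_f$ feedback bits, the formulas of [1] give $\zeta/\upsilon=4^{B_f}/(2^{B_f}+1)$. The network without F-APs then has $\kappa>15$ for $B_f=4$, and $\kappa>63$ for $B_f=6$.

At a given traffic per area, $\kappa/\rho$ is proportional to $\kappa\lambda$. With F-APs anywhere in the above range, $\kappa\lambda\le12.4\cdot1.2\,\lambda_R<15\lambda_R$. Hence, for $N_B=2$ and $B_f\ge4$, adding these F-APs strictly lowers the best achievable exponent, whatever they cache.

## VI. Conclusion

The light-traffic outage exponent of interference-limited Poisson F-RANs has been characterized. Minimal delay association attains it for deadlines that grow faster than $1/\rho$ and the link latencies, while exponentially long deadlines degrade its latency tail at an exactly determined rate. The exponent does not depend on the caches, and F-APs limit its gain from RRH coordination to a power of a logarithm. A closed form for $\kappa$, deadlines of order $1/\rho$, silent idle BSs and association by instantaneous fading are not settled here.

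## Appendix A: Rate Bounds and Proof of Lemma 5

**Rate bounds.** Put $p=\ell(x,y)/J_y^\Phi(x)$. Apply Jensen's inequality first to the interference and then under the density $he^{-h}$:
$$R_y\ge\mathbb E\ln(1+hp)\ge p\,\mathbb E\frac h{1+hp}\ge\frac p{1+2p}.$$
This is (2), with $c_0=1/(2+\max G)$.

For (3), assume that its denominator is positive. Put $b_z=\min\{G_{yz}\ell(x,z),b\}$ and $s=\sum_{z\ne y}b_z>b$. Concavity gives $1+tb_z\ge(1+tb)^{b_z/b}$. Hence
$$\mathbb E\frac1{\sum_{z\ne y}b_zh_z}=\int_0^\infty\prod_{z\ne y}\frac1{1+tb_z}\,dt\le\frac1{s-b}.$$
Together with $\ln(1+v)\le v$, this proves (3).

**Ties have measure zero.** Rayleigh fading gives
$$R_y(x)=\int_0^\infty\frac1{1+t}\prod_{z\ne y}\Big(1+tG_{yz}\frac{\ell(x,z)}{\ell(x,y)}\Big)^{-1}dt.$$
In a small complex neighborhood of any $x\notin\Phi$, all path gain ratios change by factors uniformly close to one. There the product converges locally uniformly and the integrand is $O((1+t)^{-2})$. So $R_y$ is real analytic on the connected set $\mathbb R^2\setminus\Phi$.

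As $x\to y$, one has $R_y\to\infty$ and $R_z\to0$ for $z\ne y$. Thus, for any $w\in[1,\infty)^\Phi$, the functions $w_y/R_y$ and $w_y/R_y-w_z/R_z$ are nonconstant, and their level sets are null.

**Fixed point.** Let $\hat u_y(w)$ be the load of $y$ when requests follow the rule of Section II-C with given factors $w$. Almost surely, $B(x,|x|^{1/2})$ contains three BSs for all large $|x|$. By (4), the set $\mathcal E_y=\{R_y\ge1/\beta\}$ is bounded, and
$$\hat u_y(w)\le\beta|\mathcal E_y|/w_y.$$
Each $x$ lies in finitely many of these sets, again by (4). Since ties are null, dominated convergence shows that $\hat u_y$ is continuous under coordinatewise convergence. It is nonincreasing in $w_y$ and nondecreasing in the other coordinates.

Let $\Theta_y(w)$ be the unique $v\ge1$ with $\hat u_y(v,w_{-y})=1-1/v$. The map $\Theta$ is monotone, and $\Theta_y\le1+\beta|\mathcal E_y|$. Its iterates from $w\equiv1$ increase to a finite limit, which satisfies $\hat u_y(w)=1-1/w_y$ by continuity. The construction is measurable and commutes with translations. ∎

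## Appendix B: Proof of Lemma 1

**Step 1: a separated profile.** Choose $(\mu,\varphi)$ as in (6) with $H(\mu)<\kappa+\varepsilon$. After a slight dilation, $\int\varphi>V(\mu,\varphi)$. Restrict $\varphi$ to a compact set $A\subset\{I^\mu<\infty\}$ that preserves this strict inequality. Recall that $\mu(A)=0$.

Let $\mu_\delta$ be $\mu$ with the $\delta$-neighborhood of $A$ removed. As $\delta\downarrow0$, $H(\mu_\delta)\to H(\mu)$ and $J_y^{\mu_\delta}/J_y^\mu\to1$ on $A$. By Egorov's theorem, the latter convergence is uniform on a compact subset carrying nearly all of $\int\varphi$. It may therefore be assumed that $A$ has positive distance from the support of $\mu$, with both strict inequalities intact.

**Step 2: a local event.** Let $U$ be a large disc centered at the origin and containing a neighborhood of $A$. Put $\mu'=\mu|_U$ and
$$\Gamma(y)=\|\varphi\,\ell(\cdot,y)/J_y^{\mu'}\|.$$
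As $U$ grows, $J_y^{\mu'}\to J_y^\mu$ uniformly on $A$, and $\Gamma(y)\le C|y|^{-\alpha}$ outside $U$. Fix $U$ so large that
$$\int_U\Gamma\,d\mu+\int_{U^c}\Gamma\,dq<\int\varphi.$$

For small $\eta>0$, let $\mathcal L_n$ be the event that:

- $\Phi\cap U$ lies in the support of $\mu$;
- $J_y^{\Phi\cap U}\ge(1-\eta)nJ_y^{\mu'}$ on $A$, for both tiers;
- $\sum_{y\in\Phi\cap U}\Gamma(y)\le n(\int_U\Gamma\,d\mu+\eta)$.

Let $\mathcal F_n$ be the event $\sum_{y\in\Phi\setminus U}\Gamma(y)\le n(\int_{U^c}\Gamma\,dq+\eta)$. It is independent of $\mathcal L_n$, and $\mathbb P(\mathcal F_n)\to1$.

On $\mathcal L_n\cap\mathcal F_n$, all BSs stay a fixed distance from $A$. For large $n$, (3) with a fixed large $b$ gives $R_y\le\ell(\cdot,y)/((1-2\eta)nJ_y^{\mu'})$ on $A$. Also $\ell(x,y)\le C\Gamma(y)$ for $x\in A$ and $y\in\Phi$. If $\eta$ is small enough, it follows that
$$V_\Phi(\varphi)\le\int\varphi-\eta,\qquad\sup_AI^\Phi\le Cn.\tag{9}$$

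Let $Q$ be the law of a PPP on $U$ with intensity $n\mu'$. The law of large numbers gives $Q(\mathcal L_n)\to1$, where uniformity on $A$ follows from equicontinuity of the path gains. The relative entropy of $Q$ with respect to the law of $\Phi\cap U$ is at most $nH(\mu)$. By data processing,
$$Q(\mathcal L_n)\ln\frac1{\mathbb P(\mathcal L_n)}\le nH(\mu)+\ln2.$$
Hence, for large $n$,
$$p_n:=\mathbb P(\mathcal L_n)\ge e^{-(\kappa+\varepsilon)n}.\tag{10}$$

**Step 3: unserved requests.** For any policy, the fraction of requests at $x$ with finite latency is $s(x)=\sum_{y:u_y<1}a_y(x)$. It satisfies
$$\int\varphi s=\sum_{y:u_y<1}\int\varphi R_y\,\frac{a_y}{R_y}\le V_\Phi(\varphi).$$
On $\mathcal L_n\cap\mathcal F_n$, (9) therefore gives
$$\int_A(1-s)\ge\eta/\|\varphi\|.\tag{11}$$
By stationarity, the left side has expectation $|A|\,\mathbb P(D=\infty)$. So $\mathbb P(D=\infty)\ge cp_n$, with $c$ independent of $n$ and of the policy. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

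## Appendix C: Proof of Lemma 4

Constants here depend only on $\alpha,\omega,N_B$. Lemma 3 settles the cases $q_F=0$ and $q_F\ge1/2$, and always gives $\kappa\le C/\upsilon$. Assume $0<q_F<1/2$. The two tiers see
$$J_F=I_F+\omega I_R,\qquad J_R=(I_F/\omega+\upsilon I_R)/\zeta.$$

**Upper bound.** Let $s\le r/4$ and $m=s^{\alpha+1}r^{1-\alpha}$. Take $\mu=q$ outside $B(0,2r)$. Inside, place only F-AP mass, with mass $m$ spread uniformly on each disc $B(v,s/8)$, $v\in s\mathbb Z^2\cap B(0,r+s)$. Let $\varphi$ be the indicator of
$$A=\{x\in B(0,r):\operatorname{dist}(x,s\mathbb Z^2)\ge s/4\}.$$
Then $|A|\ge cr^2$. On $A$, one has $I_F\ge ms^{-\alpha}$ and $I_R\ge cr^{2-\alpha}$. Adding the contributions of the RRHs, the outer F-APs and the clusters gives
$$V\le C\Big(\frac{r^{2-\alpha}}{ms^{-\alpha}}+1+\frac{r^2}{s^2}\cdot\frac{ms^{-\alpha}}{r^{2-\alpha}}\Big)\le C\,\frac rs.$$
Choose $s=C_1/r$ with $C_1$ large. Then $V\le|A|$ for all large $r$.

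The total cluster mass is at most $Cr^{4-2\alpha}$. Its Lebesgue density is at most one for large $r$, so $f\le1/q_F$ on the clusters. Therefore
$$H(\mu)\le4\pi r^2+C\Lambda r^{4-2\alpha}.$$
Taking $r^2$ to be a large constant times $\Lambda^{1/(\alpha-1)}$ proves the upper bound.

**Lower bound.** Take $(\mu,\varphi)$ as in (6), with $H=H(\mu)<\infty$ and $V\le\int\varphi=1$. Lemma 3 gives $H\ge1/N_B$. It may be assumed that $\upsilon H$ is below a small constant, since otherwise the claim holds.

A disc of area $16H$ has RRH mass at least $8H$ under $q$. If $\mu$ retained less than half of it, Jensen's inequality would give entropy at least $4H(1-\ln2)>H$. Hence, at every point,
$$I_R\ge cH^{1-\alpha/2}.\tag{12}$$

The set $A_1=\{\varphi\ge1/(2H)\}$ satisfies $\int_{A_1}\varphi\ge1/2$ by (7). The RRH part of $V\le1$ gives $\varphi I_R\le J_R\le C(I_F+\upsilon I_R)$ almost everywhere. Since $\upsilon H$ is small, almost everywhere on $A_1$,
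$$I_F\ge c\varphi I_R,\qquad I_F/J_F\ge c/H.\tag{13}$$

Let $\mathcal N\subset A_1$ be the set where F-APs within distance $s$ supply at least half of $I_F$. Write $\mu_F$ for the F-AP part of $\mu$. Then
$$\frac cH\int_{\mathcal N}\varphi\le\int\!\!\int_{B(y,s)}\varphi(x)\frac{\ell(x,y)}{J_F(x)}\,dx\,\mu_F(dy)\le\pi s^2V.$$
Choose $s^2=c'/H$ with $c'$ small, so that $A_2=A_1\setminus\mathcal N$ has $\int_{A_2}\varphi\ge1/4$. Define
$$\chi(y)=\frac{\int_{A_2\setminus B(y,s)}\ell(x,y)\,dx}{\int_{|x|\ge s}|x|^{-\alpha}dx}\in[0,1].$$
Then $\int\chi\,dy=|A_2|\le H$, while (12) and (13) give
$$\int\chi\,d\mu_F\ge cs^{\alpha-2}\int_{A_2}I_F\ge cH^{2-\alpha}.$$
Apply (5) with $k=\Lambda\chi$ on the F-AP tier and $k=0$ on the other. Since $e^{\Lambda\chi}-1\le e^\Lambda\chi$ and $q_Fe^\Lambda=e$, this yields $c\Lambda H^{2-\alpha}\le(1+e)H$. Hence $H\ge c\Lambda^{1/(\alpha-1)}$. ∎

## Appendix D: Upper Bound in Lemmas 6 and 7

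The latencies of the equilibrium are turned into a reward that nearly satisfies the constraint in (6). Assume $\gamma<\infty$. Fix $\varepsilon\in(0,1)$ and $\vartheta\in(0,\alpha-2)$, and put
$$\alpha'=\alpha-\vartheta,\qquad\theta=(1-\varepsilon)e^{-2\varepsilon}.$$

**Step 1: regular configurations.** Call $\Phi$ *regular* if, for all $r\ge1$, $x\notin\Phi$ and $y\in\Phi$,
$$\Phi(B(0,r))\le Mnr^2,\qquad R_y(x)\le\frac Mn(1+|x|)^\vartheta\ell(x,y).\tag{14}$$
For a sufficiently large fixed $M$, regularity fails with probability at most $e^{-\kappa n}$ for large $n$.

Indeed, the first condition follows from Poisson Chernoff bounds at dyadic radii. For the second, put $r_v=M_1(1+|v|)^{\vartheta/\alpha}$ for $v\in\mathbb Z^2$. The disc $B(v,r_v)$ has fewer than $nr_v^2$ BSs with probability at most $e^{-nr_v^2/2}$. Sum over $v$ with $M_1$ large, and apply (4) using the lattice point nearest to $x$.

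**Step 2: selecting a center.** Let $K\ge2$ be a constant to be chosen. Put
$$D_0(x)=\min\Big\{\beta,\ \min_y\frac{w_y}{R_y(x)}\Big\}.$$
For almost every $x$, the association rule gives
$$D_0R_y\le w_y\ \text{ for all }y,\qquad w_y/R_y\le D_0+\Delta\ \text{ if }a_y(x)>0.\tag{15}$$
Let $m_v$ be the essential supremum of $D_0$ on $v+[0,1)^2$. If $D\ge T$, then almost surely $m_0\ge T-\Delta\ge T/2$ for large $n$.

Choose $v\in\mathbb Z^2$ maximizing $m_v(1+|v|/K)^{-\alpha'}$, which is possible since $m_v\le\beta$. Then
$$m:=m_v\ge T/2,\qquad|v|\le K(2\beta/T)^{1/\alpha'}.\tag{16}$$
Maximality and the triangle inequality give $m_{v'}\le m(1+|v'-v|/K)^{\alpha'}$ for all $v'$.

Translate $v$ to the origin. The function $\psi=D_0/m$ has essential supremum one on the unit square, and almost everywhere
$$\psi(x)\le\Psi(x):=2^\alpha(1+|x|/K)^{\alpha'}.$$

**Step 3: extracting a reward.** Suppose that the translated configuration is regular. Put $g(x)=e^{-|x|/K}$ and $\varphi=g\psi$. Since $\sum_yR_y\ge c_0$ by (2),
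$$V_\Phi(\varphi)\ge c_0\|\varphi\|\ge c_0/3.$$

Long links are controlled by
$$E_y=\sup_{|x-y|>\varepsilon K}\max\{g(x),g(y)\}\,\Psi(x)R_y(x).$$
Write $x=Kx'$ and $y=Ky'$. On such a link, $|x-y|\ge\varepsilon K(1+|x'-y'|)/2$. The triangle inequality also gives
$$\max\{e^{-|x'|},e^{-|y'|}\}\frac{(1+|x'|)^\alpha}{(1+|x'-y'|)^\alpha}\le C(1+|y'|)^{-\alpha}.$$
By (14), therefore,
$$\sum_yE_y\le\frac{CM\varepsilon^{-\alpha}K^{\vartheta-\alpha}}n\sum_y(1+|y|/K)^{-\alpha}\le CM^2\varepsilon^{-\alpha}K^{2+\vartheta-\alpha}.$$
Fix $K$ so large that $7\sum_yE_y\le\varepsilon c_0/6$.

Splitting user positions at distance $\varepsilon K$ from $y$ and using (15) gives
$$\|\varphi R_y\|\le e^\varepsilon g(y)w_y/m+E_y.\tag{17}$$
If $y$ serves a set of positive measure beyond that distance, then $g(y)w_y/m\le2E_y$, by (15) and $\Delta\le m$. Otherwise, the identity $w_y=1+\int a_yw_y/R_y$ and (15) give
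$$\frac{g(y)w_y}m\le\frac{g(y)}m+e^\varepsilon\int a_y\,g\,\Big(\psi+\frac\Delta m\Big).$$
Sum (17) over $y$ and use $\sum_ya_y\le1$:
$$V_\Phi(\varphi)\le e^{2\varepsilon}\int\varphi+\frac{e^{2\varepsilon}}m\Big(\Delta\int g+\sum_yg(y)\Big)+7\sum_yE_y.$$
The middle term is $O((\Delta+n)/T)$, so it is eventually at most $\varepsilon c_0/6$. The last two terms are then together at most $\varepsilon V_\Phi(\varphi)$. Consequently,
$$0\le\varphi\le g\Psi,\qquad\int\varphi\ge\theta V_\Phi(\varphi)\ge\theta c_0/3.\tag{18}$$
Let $\mathcal C_n$ be the set of regular configurations that admit a function satisfying (18).

**Step 4: passing to the limit.** The claim is that if $\Phi_n\in\mathcal C_n$ and $\mu_n=\Phi_n/n\to\mu$ vaguely along a sequence $n\to\infty$, then $H(\mu)\ge\theta\kappa$.

Assume $H(\mu)<\infty$, and let $\varphi_n$ satisfy (18). Along a subsequence, $\varphi_n\to\varphi$ weak-* in $L^\infty$. Since $g\Psi$ is integrable, $\int\varphi_n\to\int\varphi>0$.

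For $\delta=2^{-i}$, let $\mathcal N_n^\delta$ be the set where BSs within distance $\delta$ supply at least a fraction $\delta$ of $I^{\Phi_n}$. By (2) and (18),
$$c_0\delta\int_{\mathcal N_n^\delta}\varphi_n\le\sum_y\int_{B(y,\delta)}\varphi_nR_y\le\pi\delta^2V_{\Phi_n}(\varphi_n)\le C\delta^2.$$
Let $\varphi_n^\delta$ be $\varphi_n$ set to zero on $\mathcal N_n^\delta$. Along a diagonal subsequence, $\varphi_n^\delta\to\varphi^\delta$ weak-* for every $\delta$. Here $0\le\varphi^\delta\le\varphi$ and $\int(\varphi-\varphi^\delta)\le C\delta$. Thus $\varphi^\delta\to\varphi$ almost everywhere as $\delta\to0$.

Put $\ell_\delta=\min\{\ell,\delta^{-\alpha}\}$, define $J_{y,\delta}$ with this kernel, and let $r_\delta(x,y)=\ell_\delta(x,y)/J_{y,\delta}^\mu(x)$. Outside $\mathcal N_n^\delta$, one has $J_{y,\delta}^{\Phi_n}\ge(1-C\delta)J_y^{\Phi_n}$. For small $\delta$, (2) gives there
$$nR_y(x)\ge r_{n,\delta}(x,y):=\frac{\ell_\delta(x,y)}{J_{y,\delta}^{\mu_n}(x)/(1-C\delta)+2\delta^{-\alpha}/n}.$$
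Vague convergence and the growth bound in (14) imply $r_{n,\delta}\to(1-C\delta)r_\delta$ locally uniformly. Testing against compactly supported probability densities shows that, whenever $y_n\to y$,
$$\liminf_n\|\varphi_n^\delta r_{n,\delta}(\cdot,y_n)\|\ge(1-C\delta)\|\varphi^\delta r_\delta(\cdot,y)\|.$$

Fatou's lemma for vaguely convergent measures [13] states that $\liminf\int F_n\,d\mu_n\ge\int F\,d\mu$ if $F_n,F\ge0$ and $\liminf F_n(y_n)\ge F(y)$ whenever $y_n\to y$. With (18), it yields
$$(1-C\delta)\int\|\varphi^\delta r_\delta(\cdot,y)\|\,\mu(dy)\le\frac1\theta\int\varphi.\tag{19}$$

It remains to check that $\varphi$ is a reward. For any $s>0$ and small $\delta$, (19) gives
$$\int\varphi^\delta(x)\int_{B(x,s)}r_\delta(x,y)\,\mu(dy)\,dx\le Cs^2.$$
Where $I^\mu(x)=\infty$, the inner integral has lower limit at least $1/\max G$ as $\delta\to0$, because the field from outside $B(x,s)$ is finite. Fatou's lemma gives $\int_{\{I^\mu=\infty\}}\varphi\le Cs^2$ for every $s$. So $\varphi$ vanishes almost everywhere on that set.

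Letting $\delta\to0$ in (19) and using Fatou's lemma once more gives $\theta V(\mu,\varphi)\le\int\varphi$. The claim follows from (8).

**Step 5: probability.** Measures with $\mu(B(0,r))\le Mr^2$ for all $r\ge1$ form a compact metrizable set in the vague topology. Hence the set $\mathcal M$ of all limits in Step 4 is compact.

The standard dual formula for entropy is
$$H(\mu)=\sup_k\Big\{\int k\,d\mu-\int(e^k-1)\,dq\Big\},$$
where $k$ is continuous with compact support. By Step 4, finitely many open sets of the form
$$\Big\{\mu:\int k\,d\mu-\int(e^k-1)\,dq>\theta\kappa-\varepsilon\Big\}$$
cover $\mathcal M$. By compactness, for large $n$ their union contains $\Phi/n$ for every $\Phi\in\mathcal C_n$. By Markov's inequality and the Laplace functional of the PPP, $\Phi/n$ lies in each of them with probability at most $e^{-(\theta\kappa-\varepsilon)n}$.

If $D\ge T$, then some translate allowed by (16) is irregular or lies in $\mathcal C_n$. A union bound gives
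$$\mathbb P(D\ge T)\le C(\beta/T)^{2/\alpha'}e^{-(\theta\kappa-\varepsilon)n}.$$
Take logarithms, divide by $n$ and let $n\to\infty$. Then let $\varepsilon,\vartheta\downarrow0$. Together with $\mathbb P\le1$, this is the upper bound. ∎

## Appendix E: Lower Bounds in Lemma 7

For $\gamma=0$, Lemma 1 suffices. Let $\gamma>0$, and use $A,U,\mathcal L_n,\mathcal F_n$ from Appendix B.

Suppose that the translate of $\mathcal L_n\cap\mathcal F_n$ by $v$ occurs. Since all loads are below one, (11) shows that requests are rejected on a subset of $A+v$ of positive measure. At almost every such point $x$, the rejection rule, (2) and (9) give
$$w_y\ge(\beta-\Delta)R_y(x)\ge\frac{c\beta}n\,\ell(x,y)\quad\text{for all }y.$$

Let $\mathcal O$ be the event that $B(X,1/n)$ contains no BS and $B(X,1)$ contains at least three. Its probability tends to one. On $\mathcal O$, (4) gives $R_y(X)\le Cn^\alpha(1+|X-y|)^{-\alpha}$. Since $|x-y|\le(1+|x-X|)(1+|X-y|)$,
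$$D\ge\min_y\frac{w_y}{R_y(X)}\ge\frac{c\beta}{n^{1+\alpha}(1+|v|)^\alpha}.$$
For large $n$, this is at least $T$ whenever
$$|v|\le r:=c(\beta/T)^{1/\alpha}n^{-1-1/\alpha}.$$

Choose $N\ge cr^2$ such vectors $v$ whose discs $U+v$ are disjoint and avoid $B(0,3)$. Let $Z$ count those for which $\mathcal O$ and the translate of $\mathcal L_n\cap\mathcal F_n$ both occur.

Each translate of $\mathcal L_n$ is independent of the pair formed by $\mathcal O$ and the corresponding translate of $\mathcal F_n$. Hence $\mathbb EZ=(1-o(1))Np_n$. The translates of $\mathcal L_n$ are mutually independent, so $\mathbb EZ^2\le Np_n+N^2p_n^2$. By the Cauchy–Schwarz inequality,
$$\mathbb P(D\ge T)\ge\mathbb P(Z>0)\ge(1-o(1))\frac{Np_n}{1+Np_n}.$$
By (10), $\liminf n^{-1}\ln(Np_n)\ge2\gamma/\alpha-\kappa-\varepsilon$. Since $\varepsilon$ is arbitrary, both lower bounds follow. ∎
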